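# Minimax Regret with Step-Dependent Reward and Value Spans, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for episodic reinforcement learning usually assume that all rewards have the same scale. Neustroev and de Weerdt let the bounds on rewards and values vary from step to step, and control the regret of optimistic Q-learning through a *magnitude*, a weighted sum of the value bounds. We determine how far any guarantee in terms of the spans of these bounds can be improved. Our setting is tabular, with step-dependent transitions, deterministic rewards, at least two states and two actions, and value bounds that hold for all policies. For all spans and every number of episodes $K$, we find the minimax expected regret up to a factor $O(\log^3 2K)$. The rate is given by a concave program that distributes a variance budget over the steps. The lower bound holds for every algorithm. The matching algorithm is model-based and knows $K$ and the bounds.

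## KEYWORDS

Reinforcement learning; regret lower bounds; non-stationary Markov decision processes

## 1 INTRODUCTION

In episodic reinforcement learning (RL), an agent plays $K$ episodes of $H$ steps in an unknown environment with $X$ state-action pairs. When the transitions depend on the step and all rewards lie in $[0,1]$, the best possible regret is well understood. Its order is at least $\min\{HK,\sqrt{H^3XK}\}$ [3, 5]. Building on a long line of work, including [2, 11], Zhang et al. [12] attained this rate up to logarithms for every $K$. Zamir et al. [10] removed the logarithms for large $K$.

Many problems have no single scale. Rewards may decay or arrive in bursts, and values may differ far less than the remaining rewards would allow. Neustroev and de Weerdt [8] therefore give each step its own reward interval and value interval. Their regret bound for generalized optimistic Q-learning is proportional to a *magnitude* $\mu$, whose order is at least the sum of the discounted value spans. For their algorithm UCB-H$^+$ with learning-rate exponent one, the bound is $\tilde O(\mu\sqrt{HXK})$. They give no lower bound, so it is unclear whether $\mu$ measures the difficulty of the problem.

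The sharpest results obtained elsewhere do not settle this. Variance-dependent bounds [11, 12] summarize an episode by one variance and multiply it by the number of steps. Mandal et al. [7] give upper bounds for general discount sequences. Consider a long episode whose reward at step $h$ lies in $[0,h^{-2}]$. Even if we discard the late steps in the best possible way, the minimax bound of [12] gives only $\tilde O(X^{1/3}K^{2/3})$. We show that the true rate is $\sqrt{XK}$ up to logarithms.

Our main contribution is a formula for the minimax regret under arbitrary reward and value spans, valid for every $K$ up to a factor $O(\log^3 2K)$. It replaces $\mu$ by an *effective magnitude* $\nu$. We are not aware of earlier matching bounds for general spans, even as $K\to\infty$.

We borrow several tools. Two-state hard instances go back to Jaksch et al. [4], and the information argument to Auer et al. [1]. Bonuses inversely proportional to the count, with their approximate optimism, are due to Lee and Oh [6]. Doubling batches and the union bound over visitation schedules are due to Zhang et al. [12]. Concave programs like ours arise in power control with a finite battery [9]. What is new is that one such program governs the regret. Its solution determines the hard instance and the bonuses. Its level sets also organize a chaining argument, which we need because a single union bound charges all steps at the largest scale.

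We first fix the model, then define the effective magnitude and state the theorem. After proving it, we evaluate the formula in several cases and compare it with $\mu$.

## 2 BACKGROUND

We work in the model of [8], with all actions available in all states.

### 2.1 Non-Stationary Problems with Bounded Spans

A non-stationary Markov decision process (NS-MDP) has a set $\mathbb S$ of $S$ states, $A$ actions, and $X\triangleq SA$ pairs $x=(s,a)$. Playing $x$ at step $h\le H$ gives a deterministic reward $r_h(x)$ and a random next state. We write $[\mathcal P_hf](x)$ and $[\mathbb V_hf](x)$ for the mean and the variance of $f$ at that next state. A policy $\pi$ assigns an action to each step and state. For a discount $\gamma\in(0,1]$, its values are

$$V_h^\pi(s)=[r_h+\gamma\mathcal P_hV^\pi_{h+1}](s,\pi_h(s)),\qquad V^\pi_{H+1}=0.$$

The optimal values and Q-values are $V_h^\star$ and $Q_h^\star$.

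We assume that $r_h(x)\in[r_h^-,r_h^+]$ and $V_h^\pi(s)\in[V_h^-,V_h^+]$ for all $x$, $s$ and $\pi$. The *profile* of the problem consists of the discounted spans

$$w_h\triangleq\gamma^{h-1}(r_h^+-r_h^-),\qquad d_h\triangleq\gamma^{h-1}(V_h^+-V_h^-),\qquad d_{H+1}\triangleq0.$$

The Bellman equation confines the discounted values at step $h$ to an interval of length $w_h+d_{h+1}$. Without loss of generality, therefore,

$$d_h\le w_h+d_{h+1}.\tag{1}$$

Replacing $r_h$ by $\gamma^{h-1}(r_h-V_h^-+\gamma V_{h+1}^-)$, with $V_{H+1}^-=0$, removes the discount and preserves differences of values at step 1. We thus take $\gamma=1$ from now on. For the upper bound we also take $V_h^\pi\in[0,d_h]$. Then $Q_h^\star\in[0,d_h]$, since each optimal Q-value is the value of some policy.

### 2.2 Minimax Regret

Before episode $k$, the agent chooses a policy $\pi^k$ using its past observations and its own randomness. This covers generalized optimistic Q-learning with any learning rate, bonus and exploration rate. The initial state $s_1^k$ is drawn from an unknown distribution. The total regret is

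$$R\triangleq\sum_{k=1}^KR^k,\qquad R^k\triangleq V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k).$$

The agent knows $S,A,H,K,\gamma$ and the intervals, but neither the rewards nor the transitions. The *minimax regret of a profile* is

$$R^\star\triangleq\sup_{\text{intervals with this profile}}\ \inf_{\text{agents}}\ \sup_{\text{NS-MDPs within the intervals}}\mathbb E R .$$

It is the smallest possible guarantee that depends on the intervals only through their spans.

## 3 THE EFFECTIVE MAGNITUDE

In this section we define the quantity that replaces $\mu$, derive an algorithm from it, and state the main theorem.

### 3.1 Representation of the Variance Budget

A transition is hard to learn when the value of the next state has high variance. Each random transition spreads the values further apart, yet their spread at step $h$ cannot exceed $d_h$. Room for new variance appears only when differences in value are paid out as differences in reward. Let

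$$e_h\triangleq(d_h-w_h)_+,\qquad q_h\triangleq d_h^2-e_h^2 .$$

Informally, step $h$ can pay out variance $q_h$ and pass on variance $e_h^2$. By (1), $e_h\le d_{h+1}$.

**Definition 3.1.** For $2\le n\le H$, let $\mathbb B_n$ be the set of vectors $(z_1,\dots,z_n)$ with $z_1=0$ and $0\le z_h\le e_h^2$. Put $v_h(z)\triangleq q_h+z_h-z_{h-1}$. The *effective magnitude* of the first $n$ steps is

$$\nu_n\triangleq\max\Big\{\sum_{h=2}^n\sqrt{v_h(z)}\ :\ z\in\mathbb B_n,\ v_2(z),\dots,v_n(z)\ge0\Big\},\tag{2}$$

and $\nu_0\triangleq\nu_1\triangleq0$.

The sequence $\nu_n$ is non-decreasing, because appending $z_{n+1}=e_{n+1}^2$ gives $v_{n+1}=d_{n+1}^2-z_n\ge0$.

An agent may also ignore all steps after $n$, at a cost of $d_{n+1}$ per episode. In addition, it has to discover the rewards of the first step. These observations suggest the quantities

$$\Phi\triangleq\min_{0\le n\le H}\big\{\nu_n\sqrt{XK}+Kd_{n+1}\big\},\qquad\Psi\triangleq\min\{K,X\}\,d_1.\tag{3}$$

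### 3.2 A Matching Algorithm

Set

$$\phi\triangleq\Phi/K,\qquad\tau\triangleq\sqrt{K/X},\qquad J\triangleq\lceil\log_2 2K\rceil,\qquad L\triangleq120J.$$

Let $n+1$ be the first step with $d_{n+1}\le\phi$. The cases $n\le1$ are simple and are treated in Section 4.5, so suppose that $n\ge2$. Take a maximizer $z$ of (2) and define

$$\sigma_h\triangleq\sqrt{v_h(z)},\qquad\beta_h\triangleq L\tau\sigma_h\quad(2\le h\le n),\qquad\beta_{n+1}\triangleq0.$$

A pair that has been played $t$ times at step $h$ has *level* $l=\lfloor\log_2(t+1)\rfloor\le J$. It is played at most $2^l$ times while at level $l$. For $l\ge1$, the operator $\hat{\mathcal P}_h^l$ averages over its $l$-th *batch*, which consists of the next states seen in its visits $2^{l-1},\dots,2^l-1$. Using the current levels, define

$$[\mathcal U_hf](x)\triangleq\begin{cases}d_h&\text{if }l=0,\\ r_h(x)+[\hat{\mathcal P}^l_hf](x)+2J\beta_{h+1}/2^{l-1}&\text{if }l\ge1.\end{cases}$$

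Let $[\mathcal B_hf](s)$ be $\max_a[\mathcal U_hf](s,a)$ clipped to $[-d_h,d_h]$. The operator $\mathcal B_h$ is monotone and non-expansive in the supremum norm.

**Algorithm 1.** In each episode:

1. Set $\bar V_{n+1}\equiv d_{n+1}$.
2. For $h=n,\dots,1$, compute $\bar Q_h=\mathcal U_h\bar V_{h+1}$ and $\bar V_h=\mathcal B_h\bar V_{h+1}$.
3. Act greedily with respect to $\bar Q_h$ at steps $h\le n$, and arbitrarily afterwards.

### 3.3 The Minimax Regret Bound

**Theorem 3.2.** *Let $S,A\ge2$ and $H,K\ge1$. For every profile satisfying (1),*

$$\frac{\Phi+\Psi}{1200}\ \le\ R^\star\ \le\ 3000\,J^3\,\Phi+5\Psi .$$

*The bound $R^\star\ge\Phi/400$ holds even if the agent knows the rewards.*

The gap between the two sides does not depend on $H$, $X$ or the profile. If $d_1,\dots,d_H>0$ and $K\ge X\nu_H^2/\min_{h\le H}d_h^2$, then $\Phi=\nu_H\sqrt{XK}$.

## 4 PROOF OF THEOREM 3.2

Both bounds rest on the optimality conditions of (2), which we derive first. We then construct the hard instances and analyze Algorithm 1.

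### 4.1 Properties of the Optimal Allocation

**Lemma 4.1.** *Let $2\le n\le H$ and $d_2,\dots,d_n>0$. Let $z$ be a maximizer of (2), and put $\sigma_h=\sqrt{v_h(z)}$. Then all $\sigma_h$ are positive, and:*

(a) *$\sum_{h=2}^nv_h(z')/\sigma_h\le\nu_n$ for every $z'\in\mathbb B_n$.*

(b) *$\sigma_h\ge d_h^2/\nu_n$.*

(c) *For $u>0$, split $\{h:\sigma_h\le u\}$ into maximal intervals. Their first elements $p$ satisfy $\sum_pd_p^2\le u\nu_n$.*

*Proof.* Let $z_h^\circ=\frac{h-1}{n-1}e_h^2$. Since $e_{h-1}\le d_h$,

$$v_h(z^\circ)\ge\tfrac{h-1}{n-1}d_h^2-\tfrac{h-2}{n-1}d_h^2=\tfrac{d_h^2}{n-1}.\tag{4}$$

If some $\sigma_h$ were zero, moving a small fraction $\theta$ of the way from $z$ to $z^\circ$ would gain order $\sqrt\theta$ in that term and lose $O(\theta)$ in the others. So all $\sigma_h$ are positive, and the constraints $v_h\ge0$ are inactive at $z$.

The derivative of the objective in the direction $z'-z$ is therefore non-positive, which is (a).

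For (b), apply (a) with $z'_j=0$ for $j<h$ and $z'_j=e_j^2$ for $j\ge h$. Then $v_h(z')=d_h^2$, and the other terms are non-negative.

For (c), the partial derivative of the objective in $z_h$ is $\frac12(1/\sigma_h-1/\sigma_{h+1})$ for $h<n$, and it is positive for $h=n$. Hence a maximal interval $[p,p']$ has $z_{p'}=e_{p'}^2$ and $z_{p-1}=0$, the latter by definition if $p=2$. It follows that

$$\sum_{h=p}^{p'}\sigma_h^2=\sum_{h=p}^{p'}q_h+e_{p'}^2=d_p^2+\sum_{h=p+1}^{p'}(d_h^2-e_{h-1}^2)\ge d_p^2 .$$

Sum over the intervals and use $\sigma_h^2\le u\sigma_h$. □

### 4.2 The Hard Instances

**Proposition 4.2.** *$R^\star\ge\Phi/400$, even with known rewards.*

*Proof.* Assume $\Phi>0$. Let $N$ be the largest integer such that $Kd_h\ge\Phi/2$ for all $h\le N$. Then $Kd_{N+1}<\Phi/2$, so (3) gives $\nu_N\sqrt{XK}>\Phi/2$. In particular, $N\ge2$.

In this proof, $z$ and $\sigma$ come from Lemma 4.1 applied to $N$. Extend $z$ by $z_h=e_h^2$ for $N<h\le H$, which keeps all $v_h(z)$ non-negative. Put $\kappa\triangleq\Phi/(100K\nu_N)$. By the choice of $N$ and Lemma 4.1(b),

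$$\kappa\sqrt{K/X}\le\tfrac1{50},\qquad\kappa\nu_N\le\tfrac{d_h}{50}\ \ (h\le N),\qquad\kappa d_h\le\tfrac{\sigma_h}{50}\ \ (2\le h\le N).\tag{5}$$

*Parameters.* Define $y_{H+1}\triangleq0$ and

$$y_h\triangleq\tfrac14\sqrt{d_h^2+q_h+z_h},\qquad c_h\triangleq\tfrac14\sqrt{e_h^2+z_h}.$$

We have $q_h+z_h\le d_h^2$, $\;y_h^2-c_h^2=q_h/8$, and $y_h+c_h\ge(d_h+e_h)/4$. Together with $e_h\le d_{h+1}$, this gives $c_H=0$ and

$$y_h\le0.36\,d_h,\qquad0\le y_h-c_h\le\frac{w_h}2,\qquad y_{h+1}^2-c_h^2\ge\frac{v_{h+1}(z)}{16}\ \ (h<H).\tag{6}$$

Let $\Delta_h\triangleq\kappa\sigma_{h+1}$ for $h<N$, and $\Delta_h\triangleq0$ otherwise.

*Construction.* A state is a pair $(\varsigma,i)$ of a sign $\varsigma=\pm1$ and an index $1\le i\le S'\triangleq\lfloor S/2\rfloor$. If $S$ is odd, add an unreachable copy of one state. The initial state is uniform over the $2S'$ pairs. Each $(h,i)$ has a hidden action $a^*_{h,i}$, drawn uniformly and independently.

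Playing $a$ in $(\varsigma,i)$ at step $h$ gives the reward $(y_h-c_h)\varsigma$. The next index is uniform. Independently of it, the next sign has mean

$$\frac{c_h\varsigma+\Delta_h\mathbb I[a=a^*_{h,i}]}{y_{h+1}}.$$

If $y_{h+1}=0$, the numerator vanishes and we take the mean to be zero.

For $h\ge N$ this mean lies in $[-1,1]$ by (6). For $h<N$, put $\theta=c_h/y_{h+1}$ and $\varepsilon=\Delta_h/y_{h+1}$. By (5) and (6), $\Delta_hy_{h+1}\le\sigma_{h+1}^2/96$, so $\varepsilon\le(1-\theta^2)/6$. Every possible mean $m$ thus satisfies

$$1-m^2\ge1-\theta^2-3\varepsilon\ge(1-\theta^2)/2,$$

and the transitions are well defined. The relative entropy between the transitions of an ordinary action and the hidden action is at most their $\chi^2$-divergence, which is at most

$$\frac{2\varepsilon^2}{1-\theta^2}=\frac{2\Delta_h^2}{y_{h+1}^2-c_h^2}\le32\kappa^2.\tag{7}$$

*Spans.* Backward induction gives

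$$V_h^\pi(\varsigma,i)=y_h\varsigma+\mathbb E\Big[\sum_{j\ge h}\Delta_j\mathbb I[a_j=a^*_{j,i_j}]\Big].\tag{8}$$

The sum is at most $\kappa\nu_N$, and it vanishes for $h\ge N$. By (5) and (6), all values lie in $[-y_h,d_h-y_h]$ and all rewards lie in $[-w_h/2,w_h/2]$. Neither these intervals nor the rewards depend on the hidden actions.

*Regret.* Fix $h<N$, an index $i$, and all hidden actions other than $a^*_{h,i}$. Let $P_a$ be the law of the whole interaction, including the chosen policies, when $a^*_{h,i}=a$. Let $P_0$ be its law when $(h,i)$ has no hidden action.

The expected number of visits to $(h,i)$ is $K/S'\le3K/S$. The chain rule, (7) and (5) give

$$\frac1A\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{96\kappa^2K}{X}\le\frac{96}{2500}.$$

By Pinsker's and Jensen's inequalities, for every episode $k$,

$$\frac1A\sum_aP_a\big(\pi_h^k(\varsigma_h^k,i)=a\big)\le\frac1A+\sqrt{\frac{48}{2500}}\le\frac34.$$

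The index $i_h^k$ is uniform and independent of $\pi^k$, $\varsigma_h^k$ and the hidden actions. So the agent misses the hidden action at step $h$ of episode $k$ with probability at least $1/4$. By (8), its average regret is at least $\frac K4\sum_h\Delta_h=\Phi/400$. □

**Proposition 4.3.** *$R^\star\ge\Psi/800$.*

*Proof.* Assume $d_1>0$. If $d_2\ge d_1/2$, then $\nu_2=d_2$ gives $\Phi\ge\min\{Kd_1,Kd_2,d_2\sqrt{XK}\}\ge\Psi/2$, and Proposition 4.2 applies.

Otherwise $w_1>d_1/2$ by (1). In each state at step 1, let one uniformly random action pay $d_1/2$. Let all other rewards be zero, and let the initial state be uniform. The rewarding action of a state is found within $t$ visits with probability at most $t/A$. So episode $k$ is rewarded with probability at most $(1+(k-1)/S)/A$, which is at most $3/4$ when $k-1\le X/4$. The expected regret is thus at least $\Psi/32$. □

### 4.3 Bounds on Variances and Values

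We now use the notation of Section 3.2, with $n\ge2$ and $\nu\triangleq\nu_n$. Any minimizer $n^*$ in (3) has $d_{n^*+1}\le\phi$, so $n\le n^*$ and $\nu\le\tau\phi$. Also, $d_h>\phi$ for $h\le n$. Lemma 4.1(b) then gives $\tau\sigma_h\ge d_h^2/\phi>d_h>\nu/\tau$. Therefore

$$\beta_h\ge Ld_h,\qquad X\sum_{h=2}^n\beta_h\le L\Phi,\qquad\sigma_h>\frac{\nu X}{K}.\tag{9}$$

Summing the last inequality shows that $(n-1)X<K$.

Along a trajectory, $\mathbb Vf_h$ abbreviates $[\mathbb V_{h-1}f_h](x_{h-1})$. The next lemma says that approximate value functions obey the variance budget.

**Lemma 4.4.** *Run a policy from a state at step $h_0<n$. Let $f_h:\mathbb S\to[-d_h,d_h]$ for $h_0<h\le n$, and put $\delta_h\triangleq f_h(s_h)-[r_h+\mathcal P_hf_{h+1}](x_h)$. Then*

$$\mathbb E\sum_{h_0<h\le n}\frac{\mathbb Vf_h}{\beta_h}\le\frac1L\Big(\phi+4\,\mathbb E\sum_{h_0<h<n}|\delta_h|\Big).$$

*Proof.* Let $m_h$ be the variance of $f_h(s_h)$, and let $m'_h$ be the variance of $[\mathcal P_hf_{h+1}](x_h)$. The law of total variance gives $\mathbb E\mathbb Vf_h=m_h-m'_{h-1}$.

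Define $z'\in\mathbb B_n$ by $z'_h=0$ for $h\le h_0$, by $z'_h=\min\{m'_h,e_h^2\}$ for $h_0<h<n$, and by $z'_n=e_n^2$. We claim that, for $h_0<h\le n$,

$$m_h\le q_h+z'_h+4d_h\mathbb E|\delta_h|,$$

where the last term is absent for $h=n$.

If $z'_h=e_h^2$, this follows from $m_h\le d_h^2$. Otherwise $z'_h=m'_h$ and $e_h>0$, so $q_h=w_h(d_h+e_h)\ge w_hd_h$. Taking the covariance of $f_h(s_h)$ with each term of $r_h+\mathcal P_hf_{h+1}+\delta_h$ gives

$$m_h\le\tfrac12d_hw_h+\tfrac12(m_h+m'_h)+2d_h\mathbb E|\delta_h|,$$

which proves the claim.

Thus $\mathbb E\mathbb Vf_h\le v_h(z')+4d_h\mathbb E|\delta_h|$, with the same convention at $h=n$. Divide by $\beta_h$ and sum. Since $v_h(z')=q_h\ge0$ for $2\le h\le h_0$, the result follows from Lemma 4.1(a), $\nu\le\tau\phi$ and (9). □

From now on we draw all batches in advance, independently for each step, pair and level. We also use that a centered random variable $\zeta$ with $|\zeta|\le u$ satisfies

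$$\mathbb E\exp\big(\zeta/u-\mathrm{Var}(\zeta)/u^2\big)\le1,\tag{10}$$

because $e^y\le1+y+y^2$ for $y\le1$.

**Lemma 4.5** (approximate optimism, cf. [6]). *Let $G_k$ be the event that, in episode $k$, $\max_a\bar Q_h(s,a)\ge V_h^\star(s)-\phi$ for all $s$ and all $h\le n$. Then $G_k$ has probability at least $1-1/K$.*

*Proof.* Let $\pi^\star$ be an optimal policy. Define $Z_n\triangleq V_n^\star$ and

$$Z_h(s)\triangleq\big[r_h+\mathcal P_hZ_{h+1}-\mathbb V_hZ_{h+1}/\beta_{h+1}\big](s,\pi_h^\star(s)).$$

We show by backward induction that $0\le V_h^\star-Z_h\le\phi$, which implies $|Z_h|\le d_h$. The difference $\Gamma=V_h^\star(s)-Z_h(s)$ equals $\mathbb E\sum_{h<j\le n}\mathbb VZ_j/\beta_j$ under $\pi^\star$. The residuals of $Z$ are $\delta_j=-\mathbb VZ_{j+1}/\beta_{j+1}$. So Lemma 4.4 gives $\Gamma\le(\phi+4\Gamma)/L$, and hence $\Gamma\le\phi$.

The functions $Z_h$ are deterministic. Fix $h<n$, a level $l\ge1$ and a pair $(s,\pi_h^\star(s))$. By (10) and Markov's inequality, at this pair

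$$(\mathcal P_h-\hat{\mathcal P}_h^l)Z_{h+1}\le\mathbb V_hZ_{h+1}/\beta_{h+1}+2J\beta_{h+1}/2^{l-1}$$

except with probability $e^{-2J}$. The total failure probability is at most $KJe^{-2J}\le1/K$.

When all these inequalities hold, backward induction from $\bar Q_n\ge Q_n^\star$ gives $\bar Q_h(s,\pi_h^\star(s))\ge Z_h(s)$ and $\bar V_h\ge Z_h$. □

### 4.4 Bounds on the Estimation Error

The function $\bar V_{h+1}$ depends on the data of step $h$ through the levels of the later steps. We split it into increments such that large increments depend on few steps.

For $0\le j\le J$, let

$$u_j\triangleq2^{-j}L\tau\nu,\qquad\mathbb H_j\triangleq\{2\le h\le n:\beta_h>u_j\}.$$

These sets increase from $\mathbb H_0=\emptyset$ to $\mathbb H_J=\{2,\dots,n\}$, by (9). In each episode, define $V^j_{n+1}\equiv d_{n+1}$ and, for $h=n,\dots,2$,

$$V_h^j\triangleq\begin{cases}\mathcal B_hV^j_{h+1}&\text{if }h\in\mathbb H_j,\\-d_h&\text{otherwise.}\end{cases}$$

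Then $V_h^0\equiv-d_h$ and $V_h^J=\bar V_h$. The increments $f_h^j\triangleq V_h^j-V_h^{j-1}$ vanish for $h\notin\mathbb H_j$. For $h\notin\mathbb H_{j-1}$ we have $|f_h^j|\le2d_h\le2u_{j-1}/L$. At steps in $\mathbb H_{j-1}$, both recursions apply the same non-expansive operator. Hence, whatever the levels are,

$$|f_h^j|\le4u_j/L\quad\text{for all }h.\tag{11}$$

For $h<n$, let $l$ be the level of the played pair $x_h$. Put $\xi_h^j\triangleq|[(\hat{\mathcal P}_h^l-\mathcal P_h)f_{h+1}^j](x_h)|$ if $l\ge1$, and $\xi_h^j\triangleq0$ otherwise. Let $\xi_h\triangleq\sum_j\xi_h^j$ and $\xi_n\triangleq0$. We suppress the episode index.

**Lemma 4.6.**

$$\mathbb E\sum_{k=1}^K\sum_{j=1}^J\sum_{h\in\mathbb H_j}\Big(\xi_{h-1}^j-\frac{\mathbb Vf_h^j}{u_j}\Big)_+\le8J^2L\Phi.$$

*Proof.* We apply the counting argument of [12] to each $j$ separately.

A *schedule* gives the level of every pair at every step in $\mathbb H_j$ as a non-decreasing function of the episode. There are at most $(K+1)^{|\mathbb H_j|XJ}$ schedules. A fixed schedule determines $f_h^j$, in every episode, as a function of the batches of steps $h,\dots,n$ only.

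Consider the triples $(h,x,l)$ with $h\in\mathbb H_j$ and $1\le l\le J$. A *selection* either omits a triple or assigns it an episode and a sign. There are $(2K+1)^{|\mathbb H_j|XJ}$ selections. For a fixed schedule and selection, let

$$M\triangleq\sum_{(h,x,l)}2^{l-1}\Big[\pm\frac{(\hat{\mathcal P}_{h-1}^l-\mathcal P_{h-1})f_h^j}{u_j}-\frac{\mathbb V_{h-1}f_h^j}{u_j^2}\Big](x),$$

where each retained triple uses its own episode and sign.

Take the smallest $h$ in this sum, and condition on the batches of steps $h$ and later. This fixes $f_h^j$ and all terms with larger $h$. The batches of step $h-1$ are independent, so by (10) and (11) they contribute a factor of at most one to $\mathbb Ee^M$. Repeating this for increasing $h$ gives $\mathbb Ee^M\le1$.

By Jensen's inequality, the maximum over all schedules and selections satisfies

$$\mathbb E\max M\le|\mathbb H_j|XJ\ln\big((K+1)(2K+1)\big)\le2J^2X|\mathbb H_j|.$$

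In the actual run, at most $2^l$ episodes play $x$ at step $h-1$ with level $l$. Take the actual schedule. For each triple, select the episode and sign with the largest contribution, and omit the triple if no contribution is positive. This shows that the terms of the lemma with index $j$ sum to at most $2u_j\max M$.

Finally, $\sum_ju_j|\mathbb H_j|\le2\sum_h\beta_h$, and (9) completes the proof. □

### 4.5 Properties of the Total Regret

Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes, $\pi^k$ and $s_1^k$. These determine $G_k$. Let $b_h$ be the bonus $2J\beta_{h+1}/2^{l-1}$ of the played pair if $l\ge1$, and let $b_h=2d_h$ if $l=0$. Define

$$Y_k\triangleq\phi+\mathbb E_k\sum_{h=1}^n(b_h+\xi_h).$$

**Lemma 4.7.** *On $G_k$,*

$$R^k\le\phi+Y_k\qquad\text{and}\qquad\mathbb E_k\sum_{j=1}^J\sum_{h\in\mathbb H_j}\frac{\mathbb Vf_h^j}{u_j}\le\frac{Y_k}2 .$$

*Proof.* Let $\delta_h=\bar V_h(s_h)-[r_h+\mathcal P_h\bar V_{h+1}](x_h)$ for $h\le n$. On $G_k$ the lower clipping is inactive, so $\bar V_h(s_h)\le\bar Q_h(x_h)$. Moreover, $\bar V_h\ge V_h^\star-\phi$ for $h\le n+1$.

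If $l\ge1$, then $\delta_h\le b_h+\xi_h$, because $\bar V_{h+1}$ is a constant plus $\sum_jf^j_{h+1}$ (just a constant when $h=n$). If $l=0$, then $\delta_h\le d_h-Q_h^\star(x_h)+\phi\le b_h$. Telescoping and using $d_{n+1}\le\phi$ gives

$$0\le R^k\le\phi+[\bar V_1-V_1^{\pi^k}](s_1^k)\le2\phi+\mathbb E_k\sum_{h\le n}\delta_h\le\phi+Y_k.$$

This proves the first claim. Since $|\delta|=2\delta_+-\delta$, it also gives $\mathbb E_k\sum_h|\delta_h|\le2Y_k$. By Lemma 4.4,

$$\mathbb E_k\sum_{h=2}^n\frac{\mathbb V\bar V_h}{\beta_h}\le\frac{9Y_k}L.\tag{12}$$

Next, consider the remainders $g_h^j\triangleq\bar V_h-V_h^j=\sum_{i>j}f_h^i$, which are non-negative by monotonicity. Let $[h_0,p-1]$ be a maximal interval of $\mathbb H_j$. If $p=n+1$, then $g^j$ vanishes on it. Otherwise $g^j\le2d_p$ on it by non-expansiveness, and $d_p\le u_j/L$.

For $h$ in this interval, the pair $x_h$ is greedy for $\bar V_h$ and is one candidate in the maximum defining $V_h^j$. So $g_h^j(s_h)=0$ if $l=0$, and $g_h^j(s_h)\le[\hat{\mathcal P}_h^lg_{h+1}^j](x_h)$ otherwise. In both cases, for $h_0\le h\le p-2$,

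$$g_h^j(s_h)\le[\mathcal P_hg_{h+1}^j](x_h)+\xi_h,\qquad\text{so}\qquad g_h^j(s_h)^2-[\mathcal P_hg_{h+1}^j](x_h)^2\le4d_p\xi_h.$$

Writing each variance as a second moment minus a squared mean and regrouping, we obtain

$$\mathbb E_k\sum_{h=h_0}^{p-1}\mathbb Vg_h^j\le4d_p^2+4d_p\,\mathbb E_k\sum_{h=h_0}^{p-2}\xi_h.$$

Each such $p$ begins a maximal interval of $\{h:\sigma_h\le2^{-j}\nu\}$. Lemma 4.1(c) therefore gives $\sum_pd_p^2\le2^{-j}\nu^2\le u_j\phi/L$. Summing over the intervals,

$$\Gamma_j\triangleq\mathbb E_k\sum_{h\in\mathbb H_j}\frac{\mathbb Vg_h^j}{u_j}\le\frac{4Y_k}L.\tag{13}$$

Finally, $f_h^j=g_h^{j-1}-g_h^j$, so $\mathbb Vf_h^j\le2\mathbb Vg_h^{j-1}+2\mathbb Vg_h^j$. For $h\in\mathbb H_j\setminus\mathbb H_{j-1}$, we have $g_h^{j-1}=\bar V_h+d_h$ and $\beta_h\le2u_j$. By (12) and (13), the sum in the second claim is at most

$$\sum_{j=1}^J(2\Gamma_j+4\Gamma_{j-1})+\frac{36Y_k}L\le\frac{24J+36}L\,Y_k\le\frac{Y_k}2.\qquad\square$$

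*Proof of Theorem 3.2.* The lower bounds follow from Propositions 4.2 and 4.3.

For the upper bound, first suppose $n=0$. Then every agent has regret at most $Kd_1\le\Phi$. If $n=1$, try each action once in each initial state, and afterwards play the one with the largest reward. This has regret at most $\Psi+Kd_2\le\Psi+\Phi$.

For $n\ge2$, run Algorithm 1. Each step, pair and positive level contributes at most $4J\beta_{h+1}$ in bonuses. Adding the first visits and using (9),

$$\sum_k\sum_hb_h\le4J^2L\Phi+2\Phi+2\Psi.$$

Let $Y\triangleq\mathbb E\sum_k\mathbb I[G_k]Y_k$, which is finite. Lemmas 4.6 and 4.7 give

$$Y\le\Phi+(4J^2L\Phi+2\Phi+2\Psi)+8J^2L\Phi+Y/2,$$

so $Y\le(24J^2L+6)\Phi+4\Psi$.

By Lemma 4.5, the episodes in which $G_k$ fails contribute at most $d_1\le\Psi$ to the expected regret. Hence

$$\mathbb ER\le\Psi+\Phi+Y\le(2880J^3+7)\Phi+5\Psi.\qquad\square$$

## 5 HOW FAR THE MAGNITUDE CAN BE IMPROVED

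We now evaluate the formula, assuming $H\ge2$. The symbol $\asymp$ hides absolute constants. The magnitude of [8] has order at least $\mu_0\triangleq\sum_hd_h$.

**Corollary 5.1.** *For every profile,*

$$\frac{\mu_0-d_1}{\sqrt{H-1}}\le\nu_H\le\mu_0-d_1 .$$

*The right inequality is an equality if $w_h\ge d_h$ for all $h$.*

*Proof.* Use (4) and $v_h\le d_h^2$. If $w_h\ge d_h$ for all $h$, then $e_h=0$ and $v_h=d_h^2$. □

So, apart from its first term, the sum of the value spans is the right coefficient of $\sqrt{XK}$ for some profiles. It never overstates that coefficient by more than a factor of order $\sqrt H$.

When only the rewards are constrained, the program can be solved up to constants.

**Corollary 5.2.** *If $d_h=\sum_{j\ge h}w_j$, then*

$$\Phi+\Psi\asymp w_1\min\{K,X\}+\sum_{h\ge2}w_h\min\big\{K,\sqrt{hXK}\big\}.$$

*Proof.* Let $n\ge2$. Here $e_h=d_{h+1}$, so every feasible $z$ has $\sum_{j=h}^nv_j\le d_h^2$. The Cauchy–Schwarz inequality on the blocks $[2^i,2^{i+1})$ gives

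$$\nu_n\le\sum_{2\le2^i\le n}2^{i/2}d_{2^i}\le4\sum_{j\ge2}w_j\sqrt{\min\{j,n\}}.$$

Conversely, let $\rho_h=\sum_{j\ge h}w_j/\sqrt{\min\{j,n\}-1}$ for $2\le h\le n$. The triangle inequality in $\ell_2$ gives $\sum_{i=h}^n\rho_i^2\le d_h^2$. Thus $z_1=0$ and $z_h=d_{h+1}^2-\sum_{i=h+1}^n\rho_i^2$ for $h\ge2$ define a feasible point with $v_h(z)\ge\rho_h^2$. It follows that

$$\nu_n\ge\sum_{j\ge2}w_j\sqrt{\min\{j,n\}-1}.$$

Every candidate in (3) is therefore at least a constant times the sum over $h\ge2$ in the statement. The candidate $n=\min\{H,\max\{1,\lfloor K/X\rfloor\}\}$ is at most a constant times that sum. The same sum absorbs $\Psi-w_1\min\{K,X\}$. □

In this case $\mu_0=\sum_hhw_h$. The magnitude charges the reward of step $h\ge2$ with weight $h$, whereas the correct weight is $\sqrt h$.

**Corollary 5.3.** *If $w_h=1$ and $d_h=\min\{D,H-h+1\}$ with $1\le D\le H$, then $\Phi+\Psi\asymp\min\{DK,H\sqrt{DXK}\}$.*

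*Proof.* We have $d_h\le q_h\le2D$. For $n=H$, $\sum_hv_h=\sum_hq_h\le2HD$, so $\nu_H\le H\sqrt{2D}$. The candidates $n=0$ and $n=H$ in (3) give the upper bound, which also dominates $\Psi$.

For the lower bound, note that $d_h\ge D/2$ for $h\le H/2+1$. If $n\le H/2$, then $Kd_{n+1}\ge KD/2$. Otherwise $z=0$ gives $\nu_n\ge\lfloor H/2\rfloor\sqrt{D/2}$. □

Table 1 collects some consequences. Rewards decaying like $h^{-\alpha}$ have a threshold at $\alpha=3/2$. Above it, regret $\tilde O(\sqrt{XK})$ is possible however long the episodes are. Below it, the exponent of $K$ changes. The sum $\mu_0$ stays bounded only for $\alpha>2$, so it does not locate this threshold.

| Profile | Order of $\mu_0$ | $R^\star$ up to logarithms |
|---|---|---|
| $w_h=1$ (known [3, 12]) | $H^2$ | $\min\{HK,\sqrt{H^3XK}\}$ |
| $w_h=1$, value spans at most $D$ | $HD$ | $\min\{DK,H\sqrt{DXK}\}$ |
| $w_h=h^{-\alpha}$, $3/2<\alpha<2$ | $H^{2-\alpha}$ | $\sqrt{XK}$ |
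| $w_h=h^{-\alpha}$, $1<\alpha<3/2$ | $H^{2-\alpha}$ | $X^{\alpha-1}K^{2-\alpha}$ |

**Table 1:** Minimax regret of several profiles. Except in the second row, $d_h=\sum_{j\ge h}w_j$. The last two rows assume $X\le K\le H$, and their constants depend on $\alpha$.

## 6 CONCLUSIONS

We determined the minimax expected regret of tabular NS-MDPs with prescribed reward and value spans, for every number of episodes, up to a factor $O(\log^3 2K)$. The spans act through a variance budget, which the value spans cap and the reward spans replenish. No learning rate, bonus or other change of algorithm can give a guarantee in terms of these spans below order $\Phi+\Psi$.

The lower bound uses step-dependent transitions and a worst-case placement of the intervals, and particular placements may permit smaller regret. The upper bound uses a model-based algorithm. We do not show that a model-free method attains the same rate for all profiles, nor that the logarithmic factor can be removed.
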